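\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\bw}{{\bf w}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bi}{{\bf i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Computational Price of Byzantine Attacks in Over-The-Air Federated Learning with Random Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common way to protect over-the-air federated learning from Byzantine clients is to split the $N$ clients at random into $G$ groups, receive one sum per group, and combine the sums with a robust rule. Existing guarantees require the number of attackers $B$ to be small enough that most groups are clean, typically $B<G/2$. We show that beyond this point the obstacle is computational, and that it is governed by the load $\lambda=B/G$. Fix the group size and any attacker fraction below $1/2$. A server with unlimited computation needs a number of rounds per iteration that is independent of $N$. We give a polynomial-time server that needs $O(N^{\lfloor\lambda\rfloor})$ rounds per iteration, up to a logarithmic confidence factor. It converges linearly, and its error due to non-i.i.d.\ data has the optimal order. We then construct an attack that, for $N^{\lambda-O(\sqrt\lambda)}$ rounds, defeats low-degree estimators, constant-depth circuits, and the sum-of-squares test on which our server is based, even at degree $N^{\Omega(1)}$. The two exponents agree to first order: for these methods, random grouping costs $N^{(1+o(1))B/G}$ rounds as the load grows. Correlating the groupings of successive rounds removes this cost.
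\end{abstract}

\section{Introduction}

In federated learning (FL), a central server (CS) trains a model on data that stay with the clients \cite{mcmahan}. On a wireless uplink, the clients can transmit together and let the channel add their updates \cite{sery}. This over-the-air FL (OTA-FL) saves bandwidth, but one Byzantine client can set the sum to any value, and robust aggregation rules \cite{blanchard,chen} cannot be applied to a single sum.

Random grouping is the usual compromise. In the ROTAF scheme of Sifaou and Li \cite{sifaou}, the $N$ clients are divided in each round into $G$ random groups of size $m$. Each group uses one time slot, and the CS takes the geometric median of the received vectors. Convergence is guaranteed against $B<G/2$ attackers. Bucketing \cite{karimireddy} and its combinations with secure aggregation \cite{share,zhu} rest on the same idea. They also require $B=O(G)$, because a rule that sees only the received vectors needs a majority of clean groups. Saving a factor $m$ in bandwidth thus lowers the tolerated fraction of attackers to $O(1/m)$. Other defenses use additional resources, such as validation data at the CS \cite{fedgt}, a power limit on the attackers \cite{bev}, or adaptive clustering \cite{yao}.

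This paper asks whether the restriction $B=O(G)$ is inherent in random grouping. We keep the transmission scheme of ROTAF and let the CS use everything it knows, including who was in which group. The answer depends on the computing power of the CS and on the load $\lambda=B/G$, the mean number of attackers per slot. With unlimited computation, the number of rounds per iteration does not grow with $N$. For the efficient methods we analyze, it grows as $N^{(1+o(1))\lambda}$. To our knowledge, no such gap was known for learning from group sums, nor any polynomial-time guarantee for random grouping at large load.

Our tools come from random constraint satisfaction, where the cost of refutation is set by the degree of a polynomial that separates the constraint \cite{aow,kmow}. Our attack is a planted instance \cite{fpv} in the form of Goldreich's generator \cite{goldreich,al}. The polynomial we need is Selberg's lower bound sieve \cite{selberg}, of degree about $2\lambda$. Brady \cite{brady} showed that this degree is asymptotically optimal in a Poisson model, and we prove the binomial, two-sided version that an attack requires. Estimation also needs more than refutation, since the attackers choose which constraints the CS sees. Refuting on the clean groups alone gives the exponent $\lambda/(1-B/N)$. To reach $\lambda$, we use unrefuted false estimates to locate attackers, and discard clients in conflicting pairs of sets as in the Boyer--Moore vote \cite{boyer}.

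The contributions are the following.
\begin{itemize}
\item[1)] We give a polynomial-time aggregation rule that tolerates any fixed fraction $B/N<1/2$ using $O(N^{\lfloor B/G\rfloor})$ rounds of random grouping per gradient estimate (Theorem~\ref{thm:alg}).
\item[2)] We show that $O(1)$ rounds suffice with unlimited computation, or with correlated groupings (Theorem~\ref{thm:stat}).
\item[3)] We prove that the exponent $B/G$ is optimal to first order in three standard models of efficient computation (Theorem~\ref{thm:lb}). We do not prove this for all polynomial-time servers, which would imply $\mathrm{P}\ne\mathrm{NP}$.
\end{itemize}
Section~\ref{sec:model} describes the model. Section~\ref{sec:alg} presents the aggregation rule and its convergence. Section~\ref{sec:limits} establishes the computational gap, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{System Model}\label{sec:model}

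The clients are indexed by $[N]=\{1,\dots,N\}$. An unknown set $\mathcal B$ is Byzantine, and $\mathcal R=[N]\setminus\mathcal B$ is the set of regular clients. The CS seeks the minimizer $\bw^*\in\mathbb R^p$ of
\[
f(\bw)=\frac1{|\mathcal R|}\sum_{n\in\mathcal R}f_n(\bw),
\]
where $f_n$ is the loss of client $n$.

\subsection{Over-the-air FL with random groups}

In each round, the CS broadcasts a model $\bw$ and draws a fresh uniform permutation of the clients. It cuts the permutation into $G=N/m$ consecutive groups of size $m$. The members of a group send their stochastic gradients in a common slot, using channel inversion with a fixed gain. As in the analysis of \cite{sifaou}, all scheduled clients transmit. For a group $e$ of regular clients, the CS obtains after normalization
\begin{equation}\label{eq:signal}
\by_e=\frac1m\sum_{n\in e}\nabla f_n(\bw)+\bz_e ,
\end{equation}
where $\bz_e$ collects the sampling noise and the receiver noise. The list of all groups is called the \emph{schedule}. Secure aggregation over random clusters is the case without receiver noise.

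\subsection{Byzantine attacks}

The set $\mathcal B$ is fixed before training, and $|\mathcal B|\le B=\alpha N$. As in \cite{sifaou}, the attackers transmit in their assigned slots and may send anything. Hence $\by_e$ is arbitrary whenever $e$ meets $\mathcal B$. The attackers may collude and may know all data, and all groups and noise of the current and past iterations. The load is
\[
\lambda=B/G=\alpha m .
\]
Throughout, $m$ and $\alpha<1/2$ are fixed and $N$ grows. We assume $\lambda\ge1/2$, which is the range not covered by \cite{sifaou}.

\section{Byzantine Resilience Beyond $G/2$ Attackers}\label{sec:alg}

\subsection{Algorithm development}

Fix a slack $\eps\in(0,1/5]$, put $a_j=(1+j\eps)\alpha$, and take $\eps$ small enough that $a_5\le\frac12-\eps$. The rule also uses a radius $r$, a tolerance $\tau$ and an integer $\ell$, which are specified in the Appendix.

To estimate $\nabla f(\bw)$, the CS keeps $\bw$ fixed for $T$ rounds and collects $M=TG$ signals. Each signal is a \emph{candidate} estimate. A candidate $\bc$ \emph{flags} the group $e$ if $\|\by_e-\bc\|>2r$. An accurate candidate may flag most groups, but almost all of those contain an attacker. For $x\in\{0,1\}^N$ and $S\subseteq[N]$, write
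\[
u_e(x)=\prod_{n\in e}(1-x_n),\qquad \bar x_S=\frac1{|S|}\sum_{n\in S}x_n .
\]
A natural test of $\bc$ is whether some $x$ of weight about $B$ satisfies $\sum_{e\text{ flagged}}u_e(x)\le\tau M$. This is a hitting set problem, and we use its sum-of-squares relaxation \cite{lasserre}.

Polynomials are viewed as functions on $\{0,1\}^N$. A \emph{pseudo-expectation} of degree $2k$ is a linear functional $\pE$ on polynomials of degree at most $2k$ such that $\pE1=1$ and $\pE q^2\ge0$ whenever $\deg q\le k$. It \emph{explains} $\bc$ if
\begin{equation}\label{eq:explain}
\pE\Big[q^2\Big(\tau M-\sum_{e\text{ flagged by }\bc}u_e\Big)\Big]\ge0\qquad\text{whenever }\deg q\le k-m .
\end{equation}
Minimizing $\pE\bar x_U$ under these conditions is a semidefinite program of size $N^{O(k)}$.

The rule is given in Algorithm~\ref{alg}. We will show that a false candidate can be explained only by placing suspicion $\pE x_n$ on nearly every regular client. The clients it suspects least are therefore attackers. So when two distant candidates survive, the CS removes the least suspected clients of both, and about half or more of those removed are attackers.

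\begin{algorithm}[ht]
\caption{Sieve aggregation}\label{alg}
\KwIn{The $M$ groups and their signals}
$U\gets[N]$\;
\While{$|U|\ge\eps N$}{
\For{each candidate $\bc$}{
minimize $\pE\bar x_U$ over the pseudo-expectations of degree $2(\ell+m)$ that explain $\bc$\;
call $\bc$ \emph{alive} if the minimum is at most $a_1$\;
$V_\bc\gets$ the $\lceil\eps|U|/2\rceil$ clients of $U$ with smallest $\pE x_n$\;
}
\eIf{two alive candidates satisfy $\|\bc-\bc'\|>6r$}{$U\gets U\setminus(V_\bc\cup V_{\bc'})$ for one such pair\;}{\Return any alive candidate (${\bf 0}$ if there is none)\;}
}
\Return ${\bf 0}$\;
\end{algorithm}

At iteration $k$, the CS obtains $J$ estimates of $\nabla f(\bw_k)$ in this way, each from fresh rounds. It selects an estimate $\hat\bg_k$ that is within $14r$ of more than half of them (any estimate if there is none), and sets
\begin{equation}\label{eq:update}
\bw_{k+1}=\bw_k-\hat\bg_k/L .
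\end{equation}

\subsection{Convergence Analysis}

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] The function $f$ is $\mu$-strongly convex and has $L$-Lipschitz gradients.
\item[(ii)] For all $\bw$, $\ \frac1{|\mathcal R|}\sum_{n\in\mathcal R}\|\nabla f_n(\bw)-\nabla f(\bw)\|^2\le\delta^2$.
\item[(iii)] Given the past iterations and the current groups, the noise vectors in \eqref{eq:signal} have mean zero, are independent across rounds, and satisfy $\E\|\bz_e\|^2\le\nu^2$.
\end{itemize}
\end{assumption}
Item (ii) bounds the heterogeneity only on average over the clients. Below, $C_\eps$ denotes constants that depend only on $\eps$.

\begin{theorem}\label{thm:alg}
Let Assumption~\ref{ass} hold and let $d=\lceil(1+5\eps)\lambda\rceil$. There is a constant $C=C(m,\alpha,\eps)$ such that the following holds for all large $N$. Take
\[
T=\lceil CN^{d-1}\rceil,\qquad J=\lceil5\ln(k_0/\eps_0)\rceil ,
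\]
where $k_0\ge1$ and $0<\eps_0<1$. Then Algorithm~\ref{alg} runs in time polynomial in $N$ and $p$. Against every attack, with probability at least $1-\eps_0$,
\begin{equation}\label{eq:conv}
\|\bw_k-\bw^*\|\le\Big(1-\frac\mu L\Big)^k\|\bw_0-\bw^*\|+\frac{C_\eps\sqrt\alpha\,\delta+e^{C_\eps\lambda}\nu}{\mu}\qquad\text{for all }k\le k_0 .
\end{equation}
For small enough $\eps$, we have $T=O(N^{\lfloor B/G\rfloor})$.
\end{theorem}

Thus $O(1)$ rounds per estimate suffice for $B<G$, and every further $G$ attackers cost one more factor of $N$.

For fixed $\eps$, the term $\sqrt\alpha\,\delta/\mu$ has the optimal order, even for a CS that sees every gradient separately \cite{karimireddy}. Indeed, $B$ clients whose gradients are shifted by $\delta/\sqrt\alpha$ may be either regular or Byzantine, and for quadratic losses the two minimizers are $\sqrt\alpha\,\delta/\mu$ apart. The noise term can be reduced by any constant factor by repeating each grouping a constant number of times and averaging. This does not change the exponent.

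\section{Computational Limits of Random Grouping}\label{sec:limits}

We first show that far fewer rounds already determine the gradient. We then show that efficient methods cannot extract it from those rounds.

\subsection{Exhaustive search}

We use a slightly more general schedule. For each estimate, the CS draws a uniformly random \emph{committee} of $N_c$ clients, where $m$ divides $N_c$. In each of the $T$ rounds, it groups the committee at random and, separately, the remaining clients. The case $N_c=N$ is the schedule of Section~\ref{sec:model}.

The CS keeps only the $M=TN_c/m$ signals of the committee. It returns any candidate for which some set of at most $a_2N_c$ clients meets all but at most $\tau M$ of the flagged groups, or ${\bf 0}$ if there is none.

\begin{theorem}\label{thm:stat}
Let Assumption~\ref{ass} hold, let $80m^2/\eps^2\le N_c\le N$, and let $T=\lceil32m(1-2a_2)^{-m}\rceil$. With suitable $\tau$ and $r$, and $J$ as in Theorem~\ref{thm:alg}, exhaustive search satisfies \eqref{eq:conv} with probability at least $1-\eps_0$.
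\end{theorem}

For $N_c=N$, the number of rounds is independent of $N$, but the search takes exponential time. For constant $N_c$, the search time is also independent of $N$. Each single round then still uses a uniformly random partition into groups of size $m$. The hardness proved next is therefore caused by drawing the partitions \emph{independently}.

\subsection{A pseudorandom attack}

Let $\bi$ be a unit vector, $\theta>0$ an arbitrary distance, and $\vartheta\in\{\pm1\}$ an unknown sign. Every regular client computes exact gradients of
\[
f_n(\bw)=\tfrac\mu2\|\bw-\vartheta\theta\bi\|^2 .
\]
Thus $\delta=0$, and $\bz_e$ is independent receiver noise, possibly zero. Each client is Byzantine independently with probability $a<\alpha$, so $|\mathcal B|\le B$ except with probability $e^{-\Omega(N)}$.

The attack uses a function $h:\{0,\dots,m\}\to[-1,1]$ with $h(0)=1$. If group $e$ has $K_e\ge1$ attackers, they draw a fresh \emph{label} $\sigma_e\in\{\pm1\}$ with mean $\vartheta h(K_e)$. They send the regular gradient, and one of them adds $m\mu\theta(\vartheta-\sigma_e)\bi$. A clean group has label $\sigma_e=\vartheta$, in agreement with $h(0)=1$. In all cases,
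\[
\by_e=\mu(\bw-\sigma_e\theta\bi)+\bz_e .
\]
The attackers need to know only which of them share a slot.

However the CS chooses the models it broadcasts, its final output $\hat\bw$ is a function of the labels, the schedule, and independent randomness (its coins and the noise). The polynomials and circuits below take the labels as inputs. They may depend arbitrarily on the schedule and on this randomness.

\begin{theorem}\label{thm:lb}
Let $t\ge4$ be an integer with
\[
t<\max\Big\{\frac{\lambda}{1-\alpha},\ 2\lambda-8\sqrt\lambda\Big\},
\]
and let $0<\xi<1/2$. Suppose that training uses at most $N^{(t-3)/2-\xi}$ rounds in total, and put $D=\lfloor N^{2\xi/t}\rfloor$. There are $a<\alpha$ and $h$ such that, with probability $1-o(1)$ over the schedule, the following hold.
\begin{itemize}
\item[(i)] For either sign $\vartheta$, any $D$ labels are independent and uniform.
\item[(ii)] If $\hat\bw$ is a polynomial of degree at most $D/4$, then for one of the signs
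\[
\E\big[\|\hat\bw-\bw^*\|^2\,{\bf 1}\{|\mathcal B|\le B\}\big]\ge(1-o(1))\theta^2 .
\]
\item[(iii)] If the sign of $\langle\hat\bw,\bi\rangle$ is computed by a constant-depth AND/OR/NOT circuit of size $\exp(N^{o(1)})$, then for one of the signs $\|\hat\bw-\bw^*\|\ge\theta$ with probability at least $\frac12-o(1)$.
\item[(iv)] There is a pseudo-expectation of degree $2\lfloor D/(32m^2)\rfloor$, with $\pE x_n=a$ for all $n$, that explains every candidate for every $\tau\ge0$. Hence the sum-of-squares test of this degree rejects no candidate, for any $U$.
\end{itemize}
\end{theorem}

Since $\theta$ is arbitrary, these methods have no finite error guarantee, even with identical data and a noiseless channel. For $B\ge4G$ one can take $t=4$, so about $\sqrt N$ rounds are already needed. For large loads one can take $t\ge2\lambda-8\sqrt\lambda-1$. Theorems~\ref{thm:alg} and~\ref{thm:lb} then give the exponents
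\[
\lambda-4\sqrt\lambda-2\quad\text{(necessary)}\qquad\text{and}\qquad\lfloor\lambda\rfloor\quad\text{(sufficient)},
\]
for every $\alpha<1/2$. Equivalently, for large $c$, a budget of $N^c$ rounds buys tolerance to $(c+O(\sqrt c))G$ attackers. Repeating groupings does not help, because the attackers can repeat their labels.

The labels are the output of a noisy Goldreich generator whose seed is the set of attackers. If this output is pseudorandom, the attack defeats every polynomial-time server. We do not prove pseudorandomness. Some hypothesis is needed for such a conclusion unless one proves $\mathrm P\ne\mathrm{NP}$, since the search in Theorem~\ref{thm:stat} is an NP search problem.

\section{Conclusion}\label{sec:concl}

Sums over random groups carry enough information to learn against any fixed Byzantine fraction below $1/2$. The restriction $B=O(G)$ nevertheless reflects a real barrier: in the computational models studied here, the number of rounds is $N^{(1+o(1))B/G}$. A designer who can correlate the groupings avoids the barrier without changing the group size. Our results are asymptotic, and the constants of Algorithm~\ref{alg} are too large for practical use. Open questions include the second-order term of the exponent and a reduction from a standard cryptographic assumption.

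\section*{Appendix}

\subsection{Proof of Theorem~\ref{thm:alg}}

Fix $\bw$, and write $\bg=\nabla f(\bw)$ and $\bg_n=\nabla f_n(\bw)$. Note that $a_5\le2\alpha$ and $d=\lceil a_5m\rceil\le m$. The parameters are
\[
\gamma=\frac\eps4(1-a_4)^m,\qquad
s=\begin{cases}1-a_1&\text{if }a_1\le\eps,\\ \eps^3/2&\text{otherwise,}\end{cases}
\qquad\tau=\frac{\gamma s^m}3,
\]
\begin{equation}\label{eq:r}
r=3\sqrt{\eps\alpha}\,\delta+\frac{2\delta}{m\sqrt{\eps\alpha}}\ln\frac{80}\tau+\nu\sqrt{\frac{40}\tau}.
\end{equation}
In both cases $\ln(1/s)\le C_\eps\alpha$. Since $\lambda\ge1/2$, we get $\ln(80/\tau)\le C_\eps\lambda$, and so
\begin{equation}\label{eq:rbound}
r\le C_\eps\sqrt\alpha\,\delta+e^{C_\eps\lambda}\nu .
\end{equation}

Call a client \emph{good} if it is regular and $\|\bg_n-\bg\|\le\Delta:=\delta/\sqrt{\eps\alpha}$, and \emph{bad} otherwise. Let $\cH$ be the set of good clients. By Markov's inequality, at most $\eps\alpha N$ regular clients are bad, so at most $a_1N$ clients are bad. A group $e\subseteq\cH$ is \emph{typical} if $\|\by_e-\bg\|\le r$, and \emph{atypical} otherwise. We need four lemmas.

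\begin{lemma}\label{lem:typ}
Let $\tau\in(0,1)$ and let $r$ be given by \eqref{eq:r}. If each of $M$ groups is marginally a uniform $m$-subset of $[N]$, then with probability at least $0.95$ at most $\tau M$ of them are atypical.
\end{lemma}
\begin{IEEEproof}
Suppose $\delta>0$, since otherwise only the noise needs to be bounded. Let $\bg_\cH$ be the mean of $\bg_n$ over $\cH$. We have $|\cH|\ge N/2$ and $\sum_{n\in\mathcal R}(\bg_n-\bg)=0$. Cauchy--Schwarz over $\mathcal R\setminus\cH$ therefore gives $\|\bg_\cH-\bg\|\le2\sqrt{\eps\alpha}\,\delta$.

The vectors $X_n=(\bg_n-\bg_\cH)/(2\Delta)$, $n\in\cH$, have mean zero, norm at most $1$, and mean squared norm at most $\eps\alpha/2$. Independent centered vectors $Y_i$ in a Hilbert space satisfy \cite{pinelis}
\[
\E\cosh\Big\|\sum_iY_i\Big\|\le\prod_i\E\big(e^{\|Y_i\|}-\|Y_i\|\big).
\]
Also, a convex function of a sum has no larger expectation under sampling without replacement than with replacement \cite{hoeffding}. Since $e^y-y\le1+y^2$ on $[0,1]$, a uniform $m$-subset $e$ of $\cH$ satisfies $\E\cosh\|\sum_{n\in e}X_n\|\le\exp(\eps\alpha m/2)$. Hence, except with probability $\tau/40$,
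\[
\Big\|\frac1m\sum_{n\in e}\bg_n-\bg_\cH\Big\|\le\frac{2\Delta}m\Big(\ln\frac{80}\tau+\frac{\eps\alpha m}2\Big)=\frac{2\Delta}m\ln\frac{80}\tau+\sqrt{\eps\alpha}\,\delta .
\]
Moreover, $\|\bz_e\|\le\nu\sqrt{40/\tau}$ except with probability $\tau/40$. Each group is thus atypical with probability at most $\tau/20$, and Markov's inequality concludes.
\end{IEEEproof}

The next lemma is Selberg's lower bound sieve \cite{selberg} for $m$ events of equal probability.

\begin{lemma}\label{lem:sieve}
There is a multilinear polynomial $\Lambda$ in $m$ variables, of degree at most $2d-1$, with $\Lambda(0)=1$ and $\Lambda\le0$ on the rest of $\{0,1\}^m$, such that $F(z):=\Lambda(z,\dots,z)\ge2\gamma$ for all $z\in[0,a_4]$.
\end{lemma}
\begin{IEEEproof}
Put $a=a_4$, $\rho=a/(1-a)$ and $\pi_0=(1-a)^m$. Let $x_1,\dots,x_m$ be independent Bernoulli$(a)$ variables, $K=\sum_ix_i$ and $K'=K-x_1$. The variables $v_i=(a-x_i)/(1-a)$ have mean zero and variance $\rho$. They equal $\rho$ when $x_i=0$ and $-1$ when $x_i=1$. Define
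\[
c_k=\max(d-k,0),\qquad q(x)=\sum_{I\subseteq[m]}c_{|I|}\prod_{i\in I}v_i .
\]
Since $\pi_0\binom mk\rho^k=\Pr(K=k)$, we have $\pi_0q(0)=\E c_K$ and, by orthogonality, $\pi_0\E q^2=\E c_K^2$. When $x_1=1$, the terms for $I$ and $I\cup\{1\}$ combine to give $q=\sum_{I\not\ni1,\,|I|<d}\prod_{i\in I}v_i$. By symmetry,
\[
\pi_0\E[Kq^2]=\pi_0\,am\sum_{k<d}\binom{m-1}k\rho^k=am(1-a)\Pr(K'<d)=\E[(am-K)c_K].
\]
The last step uses $\E[(a-x_1)c_K]=a(1-a)\E[c_{K'}-c_{K'+1}]$. Subtracting, we obtain
\[
\pi_0\E[(1-K)q^2]=\E[c_K(c_K+K-am)]=(d-am)\E c_K .
\]
Let $\Lambda$ be the multilinear form of $(1-K)q^2/q(0)^2$. It has the required degree and signs, and since $\E c_K\le d$,
\[
F(a)=\E\Lambda=\frac{\pi_0(d-am)}{\E c_K}\ge\pi_0\Big(1-\frac{a_4}{a_5}\Big)\ge2\gamma .
\]
Finally, $F(z)/(1-z)^m=\sum_{x\in\{0,1\}^m}\Lambda(x)(z/(1-z))^{|x|}$ is nonincreasing in $z$. Thus $F(z)\ge F(a)$ for $z\le a$.
\end{IEEEproof}

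We write $x_e$ for the tuple of variables of group $e$, in the order of the permutation.

\begin{lemma}\label{lem:transfer}
If $C$ is large enough, then with probability $1-o(1)$ the schedule has the following property. For every nonempty $S\subseteq[N]$, and every linear functional $\cL$ on polynomials of degree at most $2m$ with $\cL q^2\ge0$ whenever $\deg q\le m$,
\[
\Big|\frac1M\sum_{e\subseteq S}\cL\Lambda(x_e)-\Big(\frac{|S|}N\Big)^m\cL F(\bar x_S)\Big|\le\tau\,\cL1 .
\]
\end{lemma}
\begin{IEEEproof}
Write $\Lambda=\sum_I\Lambda_I\prod_{i\in I}x_i$ and $\tau'=\tau/(2\sum_I|\Lambda_I|)$. Split each $I$ with $\Lambda_I\neq0$ into parts $I_1,I_2$ of size at most $d$. For $\psi:[N]^m\to\mathbb R$, let $\mathrm{dev}(\psi)$ be its average over the $M$ groups minus its average over $[N]^m$. Consider the functions
\[
\psi(e)={\bf 1}\{e\subseteq S\}\,\psi_1(e_{I_1})\,\psi_2(e_{I_2}),
\]
where $\psi_1,\psi_2$ take values in $\{\pm1\}$. There are at most $2^{N+m+2N^d}$ of them.

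Reveal the $mM$ entries of the $T$ permutations one at a time. A transposition changes $\sum_e\psi(e)$ by at most $4$, so the Doob martingale has increments at most $4$. By Azuma's inequality, the average of $\psi$ over the groups is within $\tau'/2$ of its mean, except with probability $2\exp(-\tau'^2M/(128m))$. That mean is within $m^2/N$ of the average over $[N]^m$. Since $M\ge CN^d/m$, a union bound gives $|\mathrm{dev}(\psi)|\le\tau'$ for all these $\psi$, with probability $1-o(1)$.

Now fix $S$ and $I$. For tuples $i,j$, put $A_{ij}=\mathrm{dev}({\bf 1}\{e\subseteq S,\ e_{I_1}=i,\ e_{I_2}=j\})$. We have shown that $|\sum A_{ij}\psi_1(i)\psi_2(j)|\le\tau'$ for all choices of signs. Grothendieck's inequality \cite{alon} then gives $|\sum A_{ij}\langle P_i,Q_j\rangle|\le2\tau'$ for all vectors $P_i,Q_j$ of norm at most $1$.

Let $x^i$ be the product of the variables indexed by $i$. Under the positive semidefinite form $\langle P,Q\rangle=\cL(PQ)$, its squared norm is $\cL x^i=\cL1-\cL(1-x^i)^2\le\cL1$. Hence $|\sum A_{ij}\cL(x^ix^j)|\le2\tau'\cL1$. The average of ${\bf 1}\{e\subseteq S\}\prod_{i\in I}x_{e_i}$ over $e\in[N]^m$ is $(|S|/N)^m\bar x_S^{|I|}$. Summing over $I$ with weights $\Lambda_I$ proves the claim.
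\end{IEEEproof}

From now on, assume the events of Lemmas~\ref{lem:typ} and~\ref{lem:transfer}. Together they have probability at least $0.9$, and they do not depend on what the attackers send in these rounds. Choose $\ell=\ell(m,\alpha,\eps)$ such that
\begin{equation}\label{eq:ell}
\Big(\frac{1-a_4}{1-a_3}\Big)^{2\ell}\max_{[0,1]}|F-\gamma|\le\gamma\eps\alpha .
\end{equation}
Call a candidate $\bc$ \emph{false} if $\|\bc-\bg\|>3r$.

\begin{lemma}\label{lem:sound}
If a pseudo-expectation of degree $2(\ell+m)$ explains a false candidate, then $\pE\bar x_S\ge a_3$ for every $S\subseteq\cH$ with $|S|\ge sN$.
\end{lemma}
\begin{IEEEproof}
Put $z=\bar x_S$ and $\cL P=\pE[(1-z)^{2\ell}P]$. This functional satisfies the hypothesis of Lemma~\ref{lem:transfer}. A nonnegative function of $m$ Boolean variables is the square of a polynomial of degree at most $m$. Hence $\cL\Lambda(x_e)\le\cL u_e$ and $0\le\cL u_e\le\cL1$.

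A false candidate flags every typical group, and at most $\tau M$ groups are atypical. By \eqref{eq:explain} with $q=(1-z)^\ell$,
\[
\sum_{e\subseteq S}\cL\Lambda(x_e)\le\sum_{e\text{ flagged}}\cL u_e+\tau M\cL1\le2\tau M\cL1 .
\]
Lemma~\ref{lem:transfer} now gives $\cL F(z)\le3\tau s^{-m}\cL1=\gamma\cL1$, that is,
\begin{equation}\label{eq:neg}
\pE\big[(1-z)^{2\ell}(F(z)-\gamma)\big]\le0 .
\end{equation}

Consider the univariate polynomial
\[
Q(z)=z-a_3+\Big(\frac{1-z}{1-a_3}\Big)^{2\ell}\frac{F(z)-\gamma}\gamma .
\]
By Lemma~\ref{lem:sieve}, its last term is at least $1$ on $[0,a_3]$ and nonnegative on $[a_3,a_4]$. By \eqref{eq:ell}, that term is at least $-\eps\alpha=a_3-a_4$ on $[a_4,1]$. So $Q\ge0$ on $[0,1]$.

By the Markov--Luk\'acs theorem \cite[Sec.~1.21]{szego}, $Q$ is a sum of terms $P(z)^2$ and $z(1-z)P(z)^2$, each of degree at most $2(\ell+m)$. On the Boolean cube, $z(1-z)=|S|^{-1}\sum_{n\in S}(x_n-z)^2$. Thus $\pE Q(z)\ge0$, and \eqref{eq:neg} yields $\pE z\ge a_3$.
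\end{IEEEproof}

We now analyze Algorithm~\ref{alg}. Apply Lemma~\ref{lem:transfer} with $S=\cH$ and $\cL$ equal to evaluation at $x=0$. It shows that at least $((1-a_1)^m-\tau)M>\tau M$ groups lie in $\cH$. One of them is therefore typical. Its signal $\bc^*$ is within $r$ of $\bg$ and flags no typical group. So evaluation at the indicator of the bad clients explains $\bc^*$. Consequently, $\bc^*$ is alive whenever the fraction of bad clients in $U$ is at most $a_1$. This holds at the start.

Suppose first that $a_1\le\eps$. By Lemma~\ref{lem:sound} with $S=\cH$, any explanation of a false candidate has
\[
\pE\bar x_{[N]}\ge(1-a_1)a_3\ge(1-\eps)(1+3\eps)\alpha>a_1 .
\]
No false candidate is alive, and the first pass returns a vector within $3r$ of $\bg$.

Suppose now that $a_1>\eps$. We claim that $|U|\ge\eps N$ throughout, and that the fraction of bad clients in $U$ stays at most $a_1$. Consider a removal, and put $j=\lceil\eps|U|/2\rceil\ge\eps^2N/2$. One of the two candidates, say $\bc$, is false.

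Since $\bc$ is alive, Markov's inequality shows that at least $(1-a_1/a_2)|U|\ge\eps|U|/2$ clients of $U$ have $\pE x_n\le a_2$. This bound thus holds for every $n\in V_\bc$. Lemma~\ref{lem:sound} then forces $|V_\bc\cap\cH|<sN\le\eps j$. So at most $2j$ clients are removed, and at least $(1-\eps)j$ of them are bad. As $(1-\eps)/2\ge a_1$, the fraction of bad clients in $U$ remains at most $a_1$. Moreover, the total number of removed clients is at most
\[
\frac{2a_1N}{1-\eps}\le\frac{(1-2\eps)N}{1-\eps}\le(1-\eps)N .
\]
This proves the claim. The algorithm therefore returns a candidate within $6r$ of $\bc^*$, and hence within $7r$ of $\bg$.

There are at most $2/\eps^2$ passes, each with $M$ semidefinite programs of polynomial size. We have treated these as solved exactly. Additive accuracy $2^{-N}$, allowed also in the test for being alive, is enough: the certificates above have polynomially bounded coefficients, and the final comparisons have constant slack.

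It remains to prove \eqref{eq:conv}. Given the past, the events used above are independent over the $J$ estimates of an iteration, and each has probability at least $0.85$. By Hoeffding's inequality, more than half of the estimates are within $7r$ of the gradient, except with probability $e^{-J/5}\le\eps_0/k_0$. In that case $\|\hat\bg_k-\nabla f(\bw_k)\|\le21r$. The map $\bw\mapsto\bw-\nabla f(\bw)/L$ is a $(1-\mu/L)$-contraction, so \eqref{eq:update} gives
\[
\|\bw_{k+1}-\bw^*\|\le(1-\mu/L)\|\bw_k-\bw^*\|+21r/L .
\]
A union bound over the iterations and \eqref{eq:rbound} complete the proof.

\subsection{Proof of Theorem~\ref{thm:stat}}

Put $\chi=\frac12(1-2a_2)^m$ and $\tau=\chi/5$, and define $r$ by \eqref{eq:r}. Since $1-2a_2\ge2\eps$, we have $\ln(1/\tau)\le\ln10+2\lambda/\eps$, so \eqref{eq:rbound} holds. We use three events, each of probability at least $0.95$.

First, at most $\tau M$ committee groups are atypical, by Lemma~\ref{lem:typ}.

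Second, the committee has at most $a_2N_c$ bad clients. Their number has mean and variance at most $a_1N_c$, so Chebyshev's inequality bounds the failure probability by $2/(\eps^2\alpha N_c)\le0.05$. Here we used $1/\alpha\le2m$.

Third, every subset $S$ of the committee with $|S|\ge(1-2a_2)N_c$ contains at least $\chi M/2$ groups. Indeed, a given committee group lies in $S$ with probability at least $(1-2a_2-m/N_c)^m\ge\chi$. These events are increasing functions of disjoint blocks of randomly permuted membership indicators. They are therefore negatively associated, and the Chernoff bound applies \cite{joag,dubhashi}. The failure probability for one $S$ is at most $e^{-\chi M/8}\le e^{-2N_c}$, and there are at most $2^{N_c}$ sets.

On these events a typical group exists. Its signal passes the search, with the bad committee members as the hitting set. Conversely, suppose that $\bc$ passes with a set $X$. The good committee members outside $X$ contain at least $\chi M/2>2\tau M$ groups. At most $\tau M$ of these are flagged and at most $\tau M$ are atypical. Some group is thus typical and not flagged, which gives $\|\bc-\bg\|\le3r$. The last paragraph of the previous proof now applies unchanged.

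\subsection{Proof of Theorem~\ref{thm:lb}}

We first construct $h$ and establish an expansion property of the schedule.

\begin{lemma}\label{lem:h}
Let $0<a<1/2$, $K\sim\mathrm{Bin}(m,a)$ and $\lambda_a=am$. Let $t$ be a positive integer with $t<\max\{\lambda_a/(1-a),\,2\lambda_a-8\sqrt{\lambda_a}\}$. There is a function $h$ with $h(0)=1$ and $|h(k)|<1$ for $1\le k\le m$, such that $\E[h(K)q(K)]=0$ for every polynomial $q$ of degree less than $t$.
\end{lemma}
\begin{IEEEproof}
Put $\rho=a/(1-a)$, $b=1-2a$ and $\pi_k=\Pr(K=k)$, and note that $t<m$. If $t<m\rho$, take
\[
h(k)=(-1)^k\binom tk\Big/\Big(\binom mk\rho^k\Big).
\]
Then $|h(k)|\le(t/(m\rho))^k$, and $\E[h(K)q(K)]=\pi_0\sum_k(-1)^k\binom tkq(k)=0$.

Otherwise $2\lambda_a(1-b)\le2\lambda_a/(1+b)=m\rho\le t<2\lambda_a-8\sqrt{\lambda_a}$. With $n=m-t+1$, this gives
\begin{equation}\label{eq:bn}
b>4/\sqrt{\lambda_a},\qquad n\ge mb+8\sqrt{\lambda_a}.
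\end{equation}
We claim that every polynomial $P$ of degree at most $m$ that is divisible by $(1-\rho v)^n$ satisfies
\begin{equation}\label{eq:sup}
\max_{|v|=1}|P(v)|\ge e^{3/4}|P(0)| .
\end{equation}

To prove this, we may assume that $P(v)=\prod_{i=1}^m(1-\zeta_iv)$ with $\zeta_1=\dots=\zeta_n=\rho$. If $|\zeta_i|>1$, replacing $\zeta_i$ by $1/\bar\zeta_i$ divides $|P|$ on the circle by $|\zeta_i|$. So we may also assume that all $|\zeta_i|\le1$. Let $\beta>0$ be given by $\beta^2=3b/(4\sqrt{\lambda_a})$. Then $\beta<b<1$ by \eqref{eq:bn}. Define
\[
\Psi(z)=\frac{\beta^2}3\cdot\frac{z+2\beta}{(z+\beta)^2},\qquad\Phi(\zeta)=\Psi\Big(\frac{1-\zeta}{1+\zeta}\Big).
\]
The function $\Phi$ is analytic near the closed unit disk and has real Taylor coefficients $\phi_k$. The unit circle corresponds to $z=iy$ with $y$ real, and there
\[
\mathrm{Re}\,\Phi=\frac{2\beta^5}{3(y^2+\beta^2)^2}\ge0,\qquad
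|\Phi'|=\frac{1+y^2}2\cdot\frac{\beta^2|iy+3\beta|}{3|iy+\beta|^3}\le\frac{\beta^2(1+y^2)}{2(y^2+\beta^2)}\le\frac12 .
\]
Hence $\mathrm{Re}\,\Phi\ge0$ on the disk, and
\[
\omega(\psi)=1-2\,\mathrm{Re}\big(e^{i\psi}\Phi'(e^{i\psi})\big)=1-2\sum_{k\ge1}k\phi_k\cos k\psi
\]
is a probability density with respect to $d\psi/2\pi$. For $|\zeta|\le1$, the Fourier series $\ln|1-\zeta e^{i\psi}|=-\sum_{k\ge1}\mathrm{Re}(\zeta^ke^{ik\psi})/k$ gives
\[
\int_0^{2\pi}\ln|1-\zeta e^{i\psi}|\,\omega(\psi)\frac{d\psi}{2\pi}=\mathrm{Re}\,\Phi(\zeta)-\Phi(0).
\]
Summing over the $\zeta_i$, we obtain
\[
\ln\max_{|v|=1}|P(v)|\ge n\Phi(\rho)-m\Phi(0)=n\Psi(b)-m\Psi(1).
\]
Now $z\Psi(z)=\frac{\beta^2}3\big(1-\beta^2/(z+\beta)^2\big)$. Also $\beta/(b+\beta)\le1/2$, and $(b+\beta)^{-2}-(1+\beta)^{-2}\le b^{-2}-1\le4a/b^2$. By \eqref{eq:bn},
\begin{align*}
n\Psi(b)-m\Psi(1)&\ge\frac{\beta^2}3\Big[\frac{8\sqrt{\lambda_a}}b\Big(1-\frac{\beta^2}{(b+\beta)^2}\Big)-m\beta^2\Big(\frac1{(b+\beta)^2}-\frac1{(1+\beta)^2}\Big)\Big]\\
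&\ge\frac{\beta^2}3\Big[\frac{6\sqrt{\lambda_a}}b-\frac{4\lambda_a\beta^2}{b^2}\Big]=\frac34 .
\end{align*}
This proves \eqref{eq:sup}.

For a real polynomial $q$ of degree less than $t$, put $P(v)=\E[q(K)(-v)^K]$. It is divisible by $(1-\rho v)^n$, because $\E[\binom Kj(-v)^K]=\binom mj(-av)^j(1-a-av)^{m-j}$. Also $P(0)=\pi_0q(0)$, and $|P|\le\E|q(K)|$ on the circle. Since $1/(e^{3/4}-1)<0.9$, \eqref{eq:sup} gives
\[
\pi_0|q(0)|\le0.9\sum_{k=1}^m\pi_k|q(k)| .
\]
So $q\mapsto-\pi_0q(0)$ is a well-defined functional of norm at most $0.9$ on a subspace of $L^1(\{1,\dots,m\},\pi)$. By the Hahn--Banach theorem, it equals $\sum_{k\ge1}\pi_kh(k)q(k)$ for some $h$ with $|h|\le0.9$. Setting $h(0)=1$ finishes the proof.
\end{IEEEproof}

The hypothesis on $t$ in Theorem~\ref{thm:lb} is strict, so Lemma~\ref{lem:h} applies for some $a<\alpha$. Fix this $a$ and $h$. Let $x$ be the indicator vector of $\mathcal B$, whose entries are independent Bernoulli$(a)$. For $I\subseteq e$ with $|I|<t$, symmetry gives $\E[h(K_e)\prod_{n\in I}x_n]=\E[h(K)\binom K{|I|}]/\binom m{|I|}=0$. Hence
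\begin{equation}\label{eq:res}
\E[h(K_e)\mid x_I]=0\qquad\text{whenever }|I\cap e|<t .
\end{equation}

\begin{lemma}\label{lem:exp}
With probability $1-o(1)$, for every $1\le k\le D$, any $k$ groups of the schedule cover more than $k(m-\frac{t-1}2)$ clients.
\end{lemma}
\begin{IEEEproof}
There are $M\le N^{(t-1)/2-\xi}$ slots. Fix $k$ of them and reveal their $km$ members one at a time. Each is uniform over at least $N/2$ clients, so it repeats an earlier one with conditional probability at most $2km/N$. A violation needs at least $k(t-1)/2$ repeats. The failure probability is thus at most
\[
\sum_{k=1}^D\Big(\frac{eM}k\Big)^k2^{km}\Big(\frac{2km}N\Big)^{k(t-1)/2}\le\sum_{k\ge1}\big(C'N^{-\xi}D^{(t-3)/2}\big)^k\le\sum_{k\ge1}\big(C'N^{-3\xi/t}\big)^k=o(1),
\]
where $C'$ depends only on $m$.
\end{IEEEproof}

Fix a schedule with this property.

\emph{Proof of (i).} Take $1\le k\le D$ groups. If each shared at least $t$ members with the others, they would cover at most $k(m-t/2)$ clients, contrary to Lemma~\ref{lem:exp}. So one of them shares fewer than $t$. Averaging over its unshared members and using \eqref{eq:res}, we get $\E\prod_e\sigma_e=\vartheta^k\E\prod_eh(K_e)=0$. All nonempty products of at most $D$ labels thus have mean zero, which is (i).

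\emph{Proof of (ii).} Condition on the independent randomness, and put $Z_\vartheta=\langle\hat\bw,\bi\rangle-\vartheta\theta$. By (i), the second and fourth moments of $Z_\vartheta$ under the sign $\vartheta$ are the same as under uniform labels. Hence $\E Z_{+1}^2+\E Z_{-1}^2\ge2\theta^2$. Bonami's lemma \cite{odonnell} states that $\E Z^4\le9^k(\E Z^2)^2$ for a polynomial of degree $k$ in uniform signs. With Cauchy--Schwarz and $D=o(N)$, it gives
\[
\E\big[Z_\vartheta^2\,{\bf 1}\{|\mathcal B|>B\}\big]\le3^{D/4}e^{-\Omega(N)}\,\E Z_\vartheta^2=o(1)\,\E Z_\vartheta^2 .
\]
Averaging over the two signs and the independent randomness proves (ii).

\emph{Proof of (iii).} By Braverman's theorem \cite{braverman}, a circuit of size $S$ and depth $k$ cannot distinguish $(\log(S/\eps'))^{O(k^2)}$-wise independent uniform bits from fully independent ones with advantage more than $\eps'$. By (i), the output distributions under the two signs therefore differ by $o(1)$. So for one sign the output is wrong with probability at least $\frac12-o(1)$, and then $\|\hat\bw-\bw^*\|\ge\theta$.

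\emph{Proof of (iv).} This is a version of the lower bound of \cite{kmow} with biased variables and exact marginals. We use the method of local distributions on closed sets and give a complete argument.

For $A\subseteq[N]$, let $\mathcal E(A)$ be the set of groups contained in $A$, and put
\[
\varphi(A)=|A|-(m-t/2)|\mathcal E(A)|,\qquad W_A=\prod_{e\in\mathcal E(A)}(1-h(K_e))\ge0 .
\]
The function $\varphi$ is submodular. If $|A|\le D$, Lemma~\ref{lem:exp} gives first $|\mathcal E(A)|<D$, and then $\varphi(A)\ge|A|/(2m)$. It also gives $\varphi(A)>1$ when $2\le|A|\le D$. Indeed, if $A$ contains $k$ groups, then $\varphi(A)=|A|$ for $k=0$, $\varphi(A)\ge t/2$ for $k=1$, and $\varphi(A)>k/2$ for $k\ge2$.

Let $D_0=D/(8m)$. Call $A$ \emph{small} if $|A|\le D$ and $\varphi(A)\le D_0$, which forces $|A|\le D/4$. Call $A$ \emph{closed} if it is small and $\varphi(Y)>\varphi(A)$ for all $Y\supsetneq A$ with $|Y|\le D$. The empty set and the singletons are closed. Every $S$ with $|S|\le D_0$ lies in a closed set of size at most $2m|S|$: take a maximal minimizer of $\varphi$ among the supersets of $S$ of size at most $D$.

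The intersection of two closed sets $A,A'$ is closed. To see this, note that for small $Y$, submodularity gives $\varphi(Y\cap A)\le\varphi(Y)$, with equality only if $Y\subseteq A$. In particular, $A\cap A'$ is small. Suppose that $Y\supseteq A\cap A'$, $|Y|\le D$ and $\varphi(Y)\le\varphi(A\cap A')$. Then $Y$ is small, and the chain $\varphi(A\cap A')\le\varphi(Y\cap A)\le\varphi(Y)$ must consist of equalities. Hence $Y=A\cap A'$.

Next we show that, for closed $A,A'$ and any $Y\supseteq A\cup A'$ with $|Y|\le D$,
\begin{equation}\label{eq:key}
\E[W_Y\mid x_{A\cup A'}]=\prod_{e\in\mathcal E(A)\cup\mathcal E(A')}(1-h(K_e)).
\end{equation}
Take any $k\ge1$ groups of $\mathcal E(Y)\setminus(\mathcal E(A)\cup\mathcal E(A'))$, with union $V$. Call a client of $V$ \emph{free} if it is outside $A\cup A'$ and belongs to only one of these groups. Suppose that each of the groups has at least $t$ members that are not free. A free client contributes $2$ to $|V\setminus A|+|V\setminus A'|$. Any other client contributes at most the number of these groups that contain it. Hence $|V\setminus A|+|V\setminus A'|\le k(2m-t)$, and so
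\[
[\varphi(A\cup V)-\varphi(A)]+[\varphi(A'\cup V)-\varphi(A')]\le0 .
\]
This is impossible, since both brackets are positive by closedness. So some group has fewer than $t$ members that are not free. By \eqref{eq:res}, averaging over its free members replaces its factor by $1$. Removing the groups one at a time in this way proves \eqref{eq:key}.

For a monomial $P$ in at most $D_0$ variables, define $\pE P=\E[PW_A]$, where $A$ is any closed set that contains these variables. Two choices $A,A'$ both give the same value as $A\cap A'$, by \eqref{eq:key} applied to the pair $(A\cap A',A\cap A')$. Extend $\pE$ linearly. The empty set and the singletons give $\pE1=1$ and $\pE x_n=a$. Since $h(0)=1$, we have $u_e\cdot(1-h(K_e))=0$. Therefore
\begin{equation}\label{eq:hit}
\pE[Pu_e]=0\qquad\text{for every group }e\text{ and every }P\text{ with }\deg P\le D_0-m .
\end{equation}

It remains to prove that $\pE q^2\ge0$ when $\deg q\le D_0/(4m)=D/(32m^2)$. Each monomial of $q$ lies in a closed set of size at most $D_0/2$. For such a set $A$, equip the functions of $x_A$ with the positive semidefinite form $\E[PP'W_A]$. Call a function of $x_A$ \emph{pure} if it is orthogonal to all functions of $x_{A'}$, for all closed $A'\subsetneq A$. By orthogonal projection and induction on $|A|$, we can write $q=\sum_Aq_A$, where $A$ ranges over closed sets of size at most $D_0/2$ and $q_A$ is a pure function of $x_A$.

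Let $A\ne A'$ be two such sets, say with $A\not\subseteq A'$. Their union lies in a closed set, so \eqref{eq:key} gives $\pE[q_Aq_{A'}]=\E[q_APW_A]$, where
\[
P=\E\Big[q_{A'}\prod_{e\in\mathcal E(A')\setminus\mathcal E(A)}(1-h(K_e))\ \Big|\ x_A\Big].
\]
The function $P$ depends only on $x_{A\cap A'}$, and $A\cap A'$ is a closed proper subset of $A$. The cross term thus vanishes, and $\pE q^2=\sum_A\E[q_A^2W_A]\ge0$. Together with \eqref{eq:hit}, this gives \eqref{eq:explain} for every set of flagged groups, which completes the proof.

\end{document}
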